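# A converse to the eigenvalue bounds for partitioning the nodes of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with nonnegative edge weights, largest weighted degree $\Delta$ and Laplacian eigenvalues $\mu_1\le\mu_2\le\dots$, and suppose $\mu_{k+1}>0$. For partitions into $k$ blocks of equal size, we prove that the optimally perturbed eigenvalue bounds of Donath and Hoffman and of Rendl and Wolkowicz are within a factor $C\Delta/\mu_{k+1}$ of the minimum cut. The constant $C$ is absolute, and the factor is best possible, up to $C$, for every $k\ge2$. The proof shows that the span of the first $k$ eigenvectors is within squared Frobenius distance $C(\mu_1+\dots+\mu_k)/\mu_{k+1}$ of the span of a partition. We also show that if $\mu_{k+1}/\mu_k$ exceeds a large absolute constant, then there are $k$ disjoint sets, each with cut-to-size ratio at most $C\mu_k\sqrt{\Delta/\mu_{k+1}}$. None of the constants depends on $k$.

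## 1. Introduction

Consider an undirected graph on $N=\{1,\dots,n\}$ with edge weights $a_{ij}\ge0$, Laplacian $L$ and largest weighted degree $\Delta$. The eigenvalues of a symmetric matrix $B$ are written $\mu_1(B)\le\dots\le\mu_n(B)$, and $\mu_j=\mu_j(L)$. Let $m_1\ge\dots\ge m_k\ge1$ be integers with sum $n$, where $k<n$, and put $M=\operatorname{diag}(m)$.

If the columns of $X\in\mathbb R^{n\times k}$ are the characteristic vectors of a partition, then the edges between different blocks have total weight $\frac12\operatorname{tr}X^TLX$. We write $\mathrm{OPT}(m)$ for the least such weight when the block sizes are $m$.

A partition matrix satisfies $X^TX=M$, $Xu=u$ and $X^Tu=m$, where $u$ denotes a vector of ones. Moreover, $XX^T$ has unit diagonal. These facts give the two lower bounds

$$\mathrm{DH}(m)=\sup_{d\in\mathbb R^n}\ \tfrac12\Big[\sum_{j=1}^k m_j\,\mu_j(L+\operatorname{diag}d)-u^Td\Big],$$

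$$\mathrm{RW}(m)=\sup_{d\in\mathbb R^n}\ \tfrac12\Big[\min\{\operatorname{tr}X^T(L+\operatorname{diag}d)X:\ X^TX=M,\ Xu=u,\ X^Tu=m\}-u^Td\Big].$$

The first is due to Donath and Hoffman [7]. The second is the projected bound of Rendl and Wolkowicz [21]. For equal sizes it is lemma 5.3 of [21], rewritten for cut instead of uncut edges. We have $\mathrm{DH}(m)\le\mathrm{RW}(m)\le\mathrm{OPT}(m)$.

The experiments in [8, 21] found the projected bound close to the optimum. In the running example of [21], the relaxed matrix $X$ is also nearly a 0–1 matrix. We ask when such behaviour is forced. Our answer is that, for equal sizes, it is governed by $\mu_{k+1}$, the first eigenvalue that the unperturbed bounds leave out.

Assume $\mu_{k+1}>0$, and let $C$ denote an absolute constant. There are three main results.

* For equal block sizes (corollary 5.1),
$$\mathrm{DH}(m)\le\mathrm{RW}(m)\le\mathrm{OPT}(m)\le C\,\frac{\Delta}{\mu_{k+1}}\,\mathrm{DH}(m).\tag{1}$$
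The sizes are met exactly. For every $k\ge2$ the factor has the right order, even for $\mathrm{RW}$, and $\mu_{k+1}$ cannot be replaced by $\mu_{k+2}$.

* Let $\Pi$ be the orthogonal projection on the first $k$ eigenvectors of $L$. There is a partition into $k$ blocks, of unprescribed sizes, such that the projection $Q$ on its characteristic vectors satisfies (theorem 3.1)
$$\|\Pi-Q\|_F^2\le C\,\frac{\mu_1+\dots+\mu_k}{\mu_{k+1}}.\tag{2}$$

* If $\mu_{k+1}\ge C\mu_k$, there are $k$ disjoint nonempty sets $S_j$ such that the weight $\partial(S_j)$ of the edges leaving $S_j$ satisfies (theorem 4.1)
$$\frac{\partial(S_j)}{|S_j|}\le C\mu_k\sqrt{\frac{\Delta}{\mu_{k+1}}},\qquad j=1,\dots,k.\tag{3}$$

The last two results also hold for the normalized Laplacian. The third justifies reading the number of clusters off a gap in the spectrum, with a gap that does not grow with $k$. Our constants are explicit but large. They settle orders of magnitude and do not account for the gaps of a few percent reported in [8].

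After reviewing earlier work, we introduce a smoothed cut function in section 2. Sections 3 and 4 prove (2) and (3), and are independent of each other. Section 5 uses the diagonal perturbation to control the block sizes. It proves (1) and a weaker statement for unequal sizes. Section 6 contains examples that show the limits of these results.

### 1.1. EARLIER AND RELATED WORK

Boppana [4] proved that the bound for $k=2$ is exact, with high probability, in a model with a sufficiently pronounced planted bisection. Semidefinite formulations of the bounds appear in [1, 10]. When $k$ is part of the input, equipartition has no polynomial-time approximation within any finite factor unless P = NP [2]. A guarantee such as (1) must therefore involve some parameter of the graph. Guruswami and Sinop [9] obtain guarantees in terms of a higher eigenvalue, for approximately prescribed sizes. They use a level of the Lasserre hierarchy that grows with the index of that eigenvalue.

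The closest results to (3) are the higher-order Cheeger inequalities. We quote them for the eigenvalues $\lambda_j$ of the normalized Laplacian.

* Lee, Oveis Gharan and Trevisan [14] find $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$.
* If a constant fraction of the $k$ sets suffices, the bound is $O(\sqrt{\lambda_k\log k})$, and this is sharp [14, 16]. The logarithm is removed in [14] under an eigenvalue ratio of order $\log^2k$, again with the loss of a fraction of the sets.
* Kwok et al. [13] find $k$ sets of conductance $O(lk^6)\lambda_k/\sqrt{\lambda_l}$ for $l>k$. For $l=k+1$ and a constant eigenvalue ratio, (3) replaces the factor $k^7$ by a constant.

A gap depending polynomially on $k$ is used in [18] to obtain blocks that are also expanders. For fixed $k$, the link between a spectral gap and metastable sets goes back to Davies [6].

Known estimates of the form (2) start from a given good partition. They have its cut values in the numerator [17, 20], see also [5]. In (2) the numerator is the eigenvalue bound, and the existence of the partition is the conclusion. We know of no earlier version of (1), (2) or (3) with constants independent of $k$.

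Several ingredients are borrowed. The spectral embedding and its mass distribution are used as in [14]. Products with eigenfunctions serve as test functions in [19], and tensor powers of an embedding appear in [3]. The selection of balls in section 3 is a filtering step in the sense of [15]. Lemma 2.2 is a simple case of the rounding in [13]. Kun [12] improves almost invariant sets by diffusion and thresholding. Section 4 alternates an extension step with an error reduction step, a plan that Kitaev [11] uses for approximate $C^*$-algebras.

**EXAMPLE 1**

The following graphs will accompany the results. Let $k,q\ge2$, $s=2q-1$ and $1/q\le\theta\le1/2$. The graph has $k$ components of sizes $s+1,s-1,s,\dots,s$. All but the first are cliques with unit weights. The first consists of two unit-weight cliques of size $q$, with an edge of weight $\theta$ between any two nodes in different cliques. We ask for $k$ blocks of size $s$.

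Here $\mu_1=\dots=\mu_k=0$, $\mu_{k+1}=2q\theta$ and $q\le\Delta\le2q-2$. The first component must be cut. Splitting one of its cliques costs at least $q-1$, and separating the two cliques costs $q^2\theta\ge q$. Hence $\mathrm{OPT}\ge q-1\ge\Delta/2$.

## 2. Preliminaries

In sections 2–4 we allow node weights $\pi_i>0$. We put

$$\langle f,g\rangle=\sum_i\pi_if_ig_i,\qquad |S|=\sum_{i\in S}\pi_i,\qquad (Lf)_i=\frac1{\pi_i}\sum_ja_{ij}(f_i-f_j),\qquad \Delta=\max_i\frac1{\pi_i}\sum_ja_{ij}.$$

Norms, projections and the order $\preceq$ refer to this inner product. The choice $\pi_i=1$ gives the setting of the introduction. Taking the degrees as weights gives the normalized Laplacian, with $\Delta=1$.

The operator $L$ is self-adjoint, its eigenvalues lie in $[0,2\Delta]$, and

$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{i<j}a_{ij}(f_i-f_j)^2 .$$

Thus $\partial(S)=\mathcal E(\chi_S)$, where $\chi_S$ is the characteristic vector of $S$. Throughout, $1\le k<n$ and

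$$\gamma:=\mu_{k+1}>0,\qquad \delta:=\frac{\mu_1+\dots+\mu_k}{\gamma},\qquad \eta:=\frac{\mu_k}{\gamma}.$$

Fix orthonormal eigenvectors $f_1,\dots,f_k$ for $\mu_1,\dots,\mu_k$. Let $V$ be their span and $\Pi$ the projection on $V$. Since $\gamma>0$, we have $u\in V$.

For $\tau>0$ let $R_\tau=(I+L/\tau)^{-1}$. Then $R_\tau u=u$. The entries of $R_\tau$ are nonnegative, as one sees by expanding it in powers of the nonnegative matrix $\Delta I-L$. We define

$$H=I-R_\gamma,\qquad P(S)=\langle\chi_S,H\chi_S\rangle .$$

With $b_{ij}=\pi_i(R_\gamma)_{ij}=b_{ji}\ge0$ we have

$$\langle f,Hf\rangle=\sum_{i<j}b_{ij}(f_i-f_j)^2,\qquad \sum_{j\ne i}b_{ij}\le\pi_i .$$

So $P$ is the cut function of a second graph on $N$, which we call the *smoothed graph*. Its degree parameter is at most 1.

**LEMMA 2.1**

(a) $P(S)=P(N\setminus S)\le|S|$ and $P(S')\le P(S)+|S\triangle S'|$. Both $P(S\cup S')$ and $P(S\setminus S')$ are at most $P(S)+P(S')$.

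(b) $H\preceq L/\gamma$, $\quad H\preceq L\Pi/\gamma+(I-\Pi)$, $\quad I-\Pi\preceq2H$, $\quad L\preceq4\Delta H$.

*Proof*

Part (a) holds for the cut function of any graph in which node $i$ has degree at most $\pi_i$. For (b), note that $H$ has the same eigenvectors as $L$, with eigenvalues $\mu_j/(\mu_j+\gamma)$. These are at most $\min\{1,\mu_j/\gamma\}$ and at least $\mu_j/(4\Delta)$. For $j>k$ they are at least $1/2$. □

**LEMMA 2.2**

Let $S\subseteq N$ and $v\in\mathbb R^n$ satisfy $\|v-\chi_S\|^2\le x$ and $\mathcal E(v)\le y$. Then for some $t\in[\frac12,\frac34]$ the set $S'=\{i:v_i>t\}$ satisfies

$$|S\triangle S'|\le16x,\qquad \partial(S')\le16\big(\sqrt{\Delta xy}+y\big).$$

This holds in every weighted graph, and in particular in the smoothed graph.

*Proof*

Let $W=\{i:\frac12<v_i<\frac34\}$. On $W$, and on $S\triangle S'$, the vectors $v$ and $\chi_S$ differ by at least $1/4$. So both sets have weight at most $16x$.

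Choose $t$ uniformly. An edge $ij$ is cut with probability at most $4|v_i-v_j|$. The edges meeting $W$ have total weight at most $16\Delta x$. By the Cauchy–Schwarz inequality, they contribute at most $16\sqrt{\Delta xy}$ to the expected cut. Any other edge that is cut with positive probability has $|v_i-v_j|\ge1/4$. Such edges have total weight at most $16y$. □

We will apply this to $v_j=R_\tau\chi_{S_j}$, where the sets $S_j$ are disjoint. Then $v_j\ge0$ and $\sum_jv_j\le u$. As all thresholds are at least $1/2$, *the new sets $S_j'$ are again disjoint*. This lets us treat each set separately, however many there are.

**COROLLARY 2.1**

For disjoint sets $S_1,\dots,S_r$ there are disjoint sets $S_1',\dots,S_r'$ with

$$|S_j\triangle S_j'|\le16P(S_j),\qquad \partial(S_j')\le32\sqrt{\Delta\gamma}\;P(S_j).$$

*Proof*

Take $v=R_\gamma\chi_{S_j}$, $x=\|v-\chi_{S_j}\|^2$ and $y=\mathcal E(v)$. Expanding in eigenvectors gives $x+y/\gamma=P(S_j)$. Hence $xy\le\gamma P(S_j)^2/4$ and $y\le\gamma P(S_j)\le\sqrt{2\Delta\gamma}\,P(S_j)$. Now use lemma 2.2. □

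## 3. Distance from the eigenvectors to a partition

Let $F_i=(f_1(i),\dots,f_k(i))^T\in\mathbb R^k$. These vectors are nonzero, because $u\in V$. With $|\cdot|$ denoting the Euclidean length of a vector, put

$$K_{ij}=F_i^TF_j,\qquad w_i=\pi_i|F_i|^2,\qquad \rho_{ij}=\frac{|F_i-F_j|^2}{|F_i|^2+|F_j|^2}.$$

Orthonormality gives

$$(\Pi f)_i=\sum_j\pi_jK_{ij}f_j,\qquad \sum_j\pi_jK_{ij}^2=|F_i|^2,\qquad \sum_iw_i=k.\tag{4}$$

If $V$ is spanned by a partition, then any two of the vectors $F_i$ are orthogonal or equal, so $K_{ij}^2\rho_{ij}=0$. The next lemma says that this remains nearly true when $\delta$ is small compared with $k$.

**LEMMA 3.1**

The function $\sqrt{\rho_{ij}}$ satisfies the triangle inequality, and

$$\Gamma:=\sum_{i,j}\pi_i\pi_jK_{ij}^2\,\rho_{ij}\le2\delta .$$

*Proof*

The matrix with entries

$$\sigma_{ij}:=1-\rho_{ij}=\frac{2K_{ij}}{|F_i|^2+|F_j|^2}=2\int_0^\infty\big(e^{-t|F_i|^2}F_i\big)^T\big(e^{-t|F_j|^2}F_j\big)\,dt$$

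is positive semidefinite and has unit diagonal. So $\sigma_{ij}=\psi_i^T\psi_j$ for some unit vectors $\psi_i$. Then $\rho_{ij}=|\psi_i-\psi_j|^2/2$, which proves the first claim.

Put $\Phi_i=F_i\otimes\psi_i$. We have

$$|\Phi_i-\Phi_j|^2=(|F_i|^2+|F_j|^2)(1-\sigma_{ij}^2)=(1+\sigma_{ij})|F_i-F_j|^2\le2|F_i-F_j|^2 .$$

Apply $\mathcal E$, $\Pi$ and the squared norm to $\Phi$ coordinate by coordinate, and sum. The last inequality gives $\mathcal E(\Phi)\le2(\mu_1+\dots+\mu_k)$. By (4),

$$\|\Phi\|^2=k=\sum_{i,j}\pi_i\pi_jK_{ij}^2,\qquad \langle\Phi,\Pi\Phi\rangle=\sum_{i,j}\pi_i\pi_jK_{ij}^2\sigma_{ij}.$$

Therefore $\Gamma=\|(I-\Pi)\Phi\|^2\le\mathcal E(\Phi)/\gamma\le2\delta$. □

By (4), $p_i(j)=\pi_jK_{ij}^2/|F_i|^2$ is a probability distribution in $j$. Define

$$e_i=\sum_jp_i(j)\rho_{ij},\qquad B_i=\{j:\rho_{ij}\le\tfrac18\},\qquad B_i^*=\{j:\rho_{ij}\le\tfrac12\}.$$

Then $\sum_iw_ie_i=\Gamma$. We write $w(S)=\sum_{j\in S}w_j$.

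**LEMMA 3.2**

For every node $i$,

$$\|(I-\Pi)\chi_{B_i}\|^2\le8e_i|B_i|,\qquad w(B_i)\ge1-8e_i,\qquad w(B_i^*)\le1+6e_i .$$

*Proof*

The vector $g$ with $g_j=K_{ij}/|F_i|^2$ lies in $V$, and $\pi_jg_j^2=p_i(j)\|g\|^2$.

Let $j\in B_i$. Then $g_j>0$. Since $|F_j|/|F_i|\ge g_j$, we have $\sigma_{ij}\le2g_j/(1+g_j^2)$, that is, $(1-g_j)^2\le\rho_{ij}(1+g_j^2)$. As $\rho_{ij}\le1/8$, this forces $g_j\ge1/2$. Hence $(1-g_j)^2\le5\rho_{ij}g_j^2$. For $j\notin B_i$ we have $g_j^2\le8\rho_{ij}g_j^2$.

Summing gives $\|g-\chi_{B_i}\|^2\le8e_i\|g\|^2$. So the squared sine of the angle between $g$ and $\chi_{B_i}$ is at most $8e_i$. This proves the first inequality.

Let $c_{ij}$ be the cosine of the angle between $F_i$ and $F_j$. Then $p_i(j)=w_jc_{ij}^2\le w_j$, and Markov's inequality gives $w(B_i)\ge p_i(B_i)\ge1-8e_i$. On $B_i^*$ we have $c_{ij}\ge\sigma_{ij}\ge1/2$, so

$$w_j\le p_i(j)(1-\rho_{ij})^{-2}\le p_i(j)(1+6\rho_{ij}).$$

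Summing over $B_i^*$ proves the last inequality. □

**THEOREM 3.1**

Suppose $\mu_{k+1}>0$. There is a partition of $N$ into $k$ nonempty blocks $S_1,\dots,S_k$ such that

$$\sum_{j=1}^k\frac{P(S_j)}{|S_j|}\le290\,\delta.\tag{5}$$

If $Q$ is the projection on the span of the $\chi_{S_j}$, then

$$\|\Pi-Q\|_F^2\le1160\,\delta\tag{6}$$

and

$$\sum_{j=1}^k\mu_j\ \le\ \sum_{j=1}^k\frac{\partial(S_j)}{|S_j|}\ \le\ 1160\,\frac{\Delta}{\mu_{k+1}}\sum_{j=1}^k\mu_j .\tag{7}$$

*Proof*

Scan the nodes with $e_i\le1/44$ in nondecreasing order of $e_i$. Declare a node a *centre* if it lies in no $B_z^*$ with $z$ an earlier centre. By the triangle inequality, the balls $B_z$ of the centres are disjoint. Each scanned node $i$ lies in $B_z^*$ for some centre $z$ with $e_z\le e_i$.

Let $r$ be the number of centres and let $E=\sum_ze_z$, summed over the centres. Suppose $i\in B_z$ and $e_i<e_z$. Then $i$ was scanned, and it lies in $B_{z'}^*\setminus B_{z'}$ for a centre $z'\ne z$. By lemma 3.2, all such nodes together have $w$-weight at most $14E$. Therefore

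$$\Big(1-\frac8{44}\Big)E\le\sum_ze_z\,w(B_z)\le\sum_iw_ie_i+\frac{14}{44}E,$$

and so $E\le2\Gamma\le4\delta$. The nodes that were not scanned have $w$-weight at most $44\Gamma$. Hence

$$k=w(N)\le44\Gamma+r+6E\le r+112\,\delta .$$

If $r>k$, discard all but $k$ of the balls. In either case the number $r$ of remaining balls satisfies $0\le k-r\le112\delta$. Their normalized characteristic vectors are orthonormal, so lemmas 2.1(b) and 3.2 give

$$\sum_z\frac{P(B_z)}{|B_z|}\le\frac{\operatorname{tr}L\Pi}{\gamma}+8E\le33\,\delta .$$

Add all uncovered nodes to a ball with largest $|B_z|$. By lemma 2.1(a), the value of $P$ on the enlarged block is at most the sum of its values on the other balls. We obtain a partition whose sum of ratios is at most $66\delta$. If $r=0$, take the single block $N$ instead, for which $P(N)=0$.

Now split blocks arbitrarily until there are $k$. Every ratio is at most 1, so each of the at most $k-r$ splits adds at most 2. This proves (5).

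By lemma 2.1(b),

$$\|\Pi-Q\|_F^2=2\operatorname{tr}(I-\Pi)Q\le4\operatorname{tr}HQ,\qquad \operatorname{tr}LQ\le4\Delta\operatorname{tr}HQ .$$

Since $\operatorname{tr}HQ$ is the left side of (5), this gives (6) and the upper bound in (7). The lower bound in (7) is Ky Fan's inequality. □

With the degrees as node weights, (7) says that the usual spectral relaxation of the $k$-way normalized cut is within a factor $O(1/\lambda_{k+1})$ of the optimum.

**EXAMPLE 1 (continued)**

Here $\delta=0$, and the theorem returns the $k$ components. Two of them have the wrong size. The eigenvalues $\mu_1,\dots,\mu_k$ do not register this, and both bounds are 0 at $d=0$. So (1) would be false without the optimization over $d$.

## 4. Clusters from a constant eigenvalue ratio

Theorem 3.1 controls a sum, and it allows about $\delta$ blocks to be poor. When $\eta$ is a small constant, $\delta$ may still be a constant fraction of $k$. We now show that in this case all $k$ sets can be made good.

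For $1\le r\le k$ define

$$c_r=\min\Big\{\max_{j\le r}\frac{P(S_j)}{|S_j|}:\ S_1,\dots,S_r\ \text{disjoint and nonempty}\Big\}.$$

Then $c_1=0$ and $c_r\le1$. The first lemma adds one set and loses a square root. The second recovers the loss.

**LEMMA 4.1**

If $\eta>0$ and $r<k$, then $c_{r+1}\le40\sqrt\eta+8\sqrt{c_r}$.

*Proof*

It suffices to prove the bound with an arbitrary $\varepsilon>c_r$ in place of $c_r$. We may assume $\varepsilon\le1/64$. Let $S_1,\dots,S_r$ attain $c_r$, and let $U$ be their union. For $T\subseteq N$ put

$$D(T)=|T\setminus U|+\sum_{j=1}^r\frac{|S_j\cap T|\,|S_j\setminus T|}{|S_j|}\ \le\ |T| .$$

We first find a set $T$ with small $P(T)$ and large $D(T)$. Since $r<k$, some unit vector $f\in V$ is orthogonal to all $\chi_{S_j}$. Put $g_i=f_i|f_i|$. Let $T_t=\{i:g_i>t\}$ for $t>0$ and $T_t=\{i:g_i<t\}$ for $t<0$. Then $\int|T_t|\,dt=1$, and

$$\tfrac12(f_i-f_l)^2\le|g_i-g_l|\le|f_i-f_l|\,(|f_i|+|f_l|).$$

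The upper estimate and the Cauchy–Schwarz inequality give

$$\int P(T_t)\,dt=\sum_{i<l}b_{il}|g_i-g_l|\le\sqrt{2\langle f,Hf\rangle}\le\sqrt{2\eta}.$$

Since $f$ has mean zero on $S_j$, the lower estimate gives

$$\int|S_j\cap T_t|\,|S_j\setminus T_t|\,dt=\sum_{\substack{i<l\\ i,l\in S_j}}\pi_i\pi_l|g_i-g_l|\ge\tfrac12|S_j|\sum_{i\in S_j}\pi_if_i^2 .$$

Also $\int|T_t\setminus U|\,dt=\sum_{i\notin U}\pi_if_i^2$. Hence $\int D(T_t)\,dt\ge1/2$. It follows that some nonempty $T=T_t$ has $D(T)\ge|T|/4+P(T)/(4\sqrt{2\eta})$. For this set,

$$D(T)\ge|T|/4,\qquad P(T)\le5\sqrt\eta\,|T| .$$

Let $J=\{j:|S_j\cap T|\ge\sqrt\varepsilon\,|S_j|\}$ and $U_J=\bigcup_{j\in J}S_j$. Then $|U_J|\le|T|/\sqrt\varepsilon$. With $\kappa=5\sqrt\eta+\sqrt\varepsilon$ we get

$$P(T)+\sum_{j\in J}P(S_j)\le\kappa|T|.\tag{8}$$

Put $s_j=\min\{|S_j\cap T|,|S_j\setminus T|\}$. We have $D(T)\le|T\setminus U_J|+\sum_{j\in J}s_j$, so one of two cases occurs.

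*Case 1: $|T\setminus U_J|\ge|T|/8$.* Take the set $T\setminus U_J$, the sets $S_j$ for $j\in J$, and the sets $S_j\setminus T$ for $j\notin J$. These are $r+1$ disjoint nonempty sets. By (8) and lemma 2.1(a), the first has ratio at most $8\kappa$. By lemma 2.1(a), each of the others has ratio at most $(\varepsilon+\sqrt\varepsilon)/(1-\sqrt\varepsilon)\le8\kappa$.

*Case 2: $\sum_{j\in J}s_j\ge|T|/8$.* Let $P_j$ be $P(S_j)$ plus the weight, in the smoothed graph, of the edges between $S_j\cap T$ and $S_j\setminus T$. These edges are cut by $T$, and they are different for different $j$. So (8) gives

$$\sum_{j\in J}P_j\le\kappa|T|\le8\kappa\sum_{j\in J}s_j .$$

Some $j$ with $s_j>0$ therefore has $P_j\le8\kappa s_j$. Replace $S_j$ by $S_j\cap T$ and $S_j\setminus T$. On both sets $P$ is at most $P_j$, so both have ratio at most $8\kappa$.

In either case $c_{r+1}\le8\kappa$. □

**LEMMA 4.2**

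If $\eta>0$ and $c_r\le1/100$, then $c_r\le8000\,\eta$.

*Proof*

Write $c=c_r$. We may assume $c\ge\eta$. Let $S$ be one of $r$ sets attaining $c$. Put $\tau=\gamma\sqrt\eta$ and $v=R_\tau\chi_S$.

On $V$, the operator $I-R_\tau$ has norm at most $\mu_k/\tau=\sqrt\eta$. On $V^\perp$ it has norm at most 1. By lemma 2.1(b),

$$\|v-\chi_S\|^2\le\eta|S|+2P(S)\le3c|S| .$$

The eigenvalues of $R_\tau LR_\tau/\gamma$ are $\mu_j\tau^2/(\gamma(\mu_j+\tau)^2)$. For $j\le k$ they are at most $\mu_j/\gamma\le\eta$. For $j>k$ they are at most $\tau^2/(\gamma\mu_j)\le\eta$. Hence

$$\langle v,Hv\rangle\le\mathcal E(v)/\gamma\le\eta|S| .$$

Apply lemma 2.2 in the smoothed graph. It gives a set $S'$ with $|S'|\ge(1-48c)|S|\ge|S|/2$ and

$$P(S')\le16\big(\sqrt{3c\eta}+\eta\big)|S|\le88\sqrt{c\eta}\,|S'| .$$

The $r$ sets obtained in this way are disjoint and nonempty. By the minimality of $c$, we have $c\le88\sqrt{c\eta}$. Thus $c\le7744\eta$. □

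**THEOREM 4.1**

Suppose $\mu_{k+1}>0$ and $\mu_{k+1}\ge10^{10}\mu_k$. Then there are $k$ disjoint nonempty sets $S_1,\dots,S_k$ such that

$$\frac{\partial(S_j)}{|S_j|}\le10^6\,\mu_k\sqrt{\frac{\Delta}{\mu_{k+1}}},\qquad j=1,\dots,k .$$

If $Q$ is the projection on the span of their characteristic vectors, then in the operator norm

$$\|\Pi-Q\|^2\le10^6\,\frac{\mu_k}{\mu_{k+1}} .$$

The nodes outside the sets have total weight at most $10^6(\mu_k/\mu_{k+1})|N|$.

*Proof*

If $\eta=0$, the graph has exactly $k$ components, and we take these. So let $0<\eta\le10^{-10}$.

Suppose $r<k$ and $c_r\le8000\eta$. Lemma 4.1 gives $c_{r+1}\le756\sqrt\eta\le1/100$, and then lemma 4.2 gives $c_{r+1}\le8000\eta$. Since $c_1=0$, induction shows that $c_k\le8000\eta$.

Apply corollary 2.1 to sets $S_j^0$ attaining $c_k$, and call the results $S_j$. Then $|S_j|\ge0.99|S_j^0|$ and

$$\partial(S_j)\le32\cdot8000\,\eta\sqrt{\Delta\gamma}\,|S_j^0| .$$

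This proves the first claim.

Lemma 2.1(a) gives $P(S_j)\le17P(S_j^0)\le1.4\cdot10^5\eta|S_j|$. For $f=\sum_j\alpha_j\chi_{S_j}$, the inequality $(\alpha_i-\alpha_j)^2\le2\alpha_i^2+2\alpha_j^2$ yields

$$\|(I-\Pi)f\|^2\le2\langle f,Hf\rangle\le4\sum_j\alpha_j^2P(S_j)\le10^6\eta\|f\|^2 .$$

The projections have equal rank, so $\|\Pi-Q\|=\|(I-\Pi)Q\|$. This proves the second claim. Finally, the uncovered nodes have weight $\|u-Qu\|^2=\|(\Pi-Q)u\|^2$. □

*Remark*

Among any $k$ disjoint nonempty sets, one has $\partial(S)/|S|\ge\mu_k/2$. So the first estimate has the right order whenever $\mu_{k+1}$ is comparable to $\Delta$. Some gap assumption is needed. Without it, the theorem would give $k$ disjoint sets of conductance $O(\sqrt{\lambda_k})$ in every graph, contrary to the examples in [14, 16].

## 5. Diagonal perturbations and prescribed sizes

From now on $\pi_i=1$. Let $s$ be a nonnegative integer vector of length $k$ with sum $n$, sorted nonincreasingly. Its *excess* over $m$ is

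$$\operatorname{ex}(s)=\max_{0\le j\le k}\ \sum_{i\le j}(s_i-m_i)\ \ge0 .$$

We write $s\prec m$ if the excess is zero. This is the usual majorization order, and it says that $s$ is at least as balanced as $m$. If all $m_j$ are equal, then $s\prec m$ means $s=m$.

Let $\mathcal K$ be the convex hull of $\{XX^T:X^TX=M\}$, and let $\mathcal K_1$ consist of its elements with unit diagonal. The next two lemmas are standard.

**LEMMA 5.1**

(a) $\mathrm{DH}(m)=\min\{\frac12\operatorname{tr}LT:T\in\mathcal K_1\}$.

(b) Every $T\in\mathcal K$ satisfies $0\preceq T\preceq m_1I$. If $Q'$ is a projection of rank $j\le k$, then $\operatorname{tr}Q'T\le m_1+\dots+m_j$.

(c) $\frac12m_k(\mu_1+\dots+\mu_k)\le\mathrm{DH}(m)\le\mathrm{OPT}(s)$ for all $s\prec m$.

*Proof*

By the trace inequality in [21, corollary 2.1], $\sum_jm_j\mu_j(B)=\min_{T\in\mathcal K}\operatorname{tr}BT$. Since $\mathcal K$ is compact and convex, the minimax theorem gives (a). Part (b) holds for each $XX^T$, whose nonzero eigenvalues are the $m_j$, and it is preserved by averaging.

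The first inequality in (c) comes from $d=0$. For $s\prec m$, summation by parts gives $\sum m_j\mu_j(B)\le\sum s_j\mu_j(B)$ for every $B$. Hence $\mathrm{DH}(m)\le\mathrm{DH}(s)\le\mathrm{OPT}(s)$. □

**LEMMA 5.2**

A partition with size vector $s$ can be changed into one with sizes majorized by $m$ by moving at most $\operatorname{ex}(s)$ nodes.

*Proof*

Suppose $\operatorname{ex}(s)>0$. Then $s_1\ge s_k+2$, because an integer vector whose entries differ by at most 1 is majorized by every integer vector of the same length and sum.

Let $a$ be the last index with $s_a=s_1$, and $b$ the first with $s_b=s_k$. Move one node from block $a$ to block $b$. The vector stays sorted, and $h(j)=\sum_{i\le j}(s_i-m_i)$ drops by 1 for $a\le j<b$.

Before the move, $h$ is convex on $[0,a]$ and on $[b-1,k]$, and $h(0)=h(k)=0$. So $h(j)<\operatorname{ex}(s)$ already holds for $j<a$ and for $j\ge b$. The excess therefore drops by 1, and we repeat. □

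**THEOREM 5.1**

Suppose $\mu_{k+1}>0$. Put $\beta=m_1/m_k$ and $C=2\cdot10^5$.

(a) We have
$$\mathrm{DH}(m)\le\min_{s\prec m}\mathrm{OPT}(s)\le C\beta\,\frac{\Delta}{\mu_{k+1}}\,\mathrm{DH}(m).$$

(b) There is a partition into $k$ possibly empty blocks whose cut is at most $C\beta\sqrt{\Delta/\mu_{k+1}}\;\mathrm{DH}(m)$ and whose excess is at most $C\beta\,\mathrm{DH}(m)/\mu_{k+1}$.

*Proof*

The lower bound in (a) is lemma 5.1(c). Put $z=\beta\,\mathrm{DH}(m)/\gamma$. The same lemma gives $m_1\delta\le2z$.

Let $S_1,\dots,S_k$ and $Q$ be as in theorem 3.1. For every $T\in\mathcal K_1$, (6) gives

$$\begin{aligned}\operatorname{tr}(I-Q)T&=\|(I-Q)T^{1/2}\|_F^2\\&\le2\operatorname{tr}(I-\Pi)T+2m_1\|\Pi-Q\|_F^2\ \le\ \frac{2\operatorname{tr}LT}{\gamma}+4640z .\end{aligned}\tag{9}$$

Choose $T$ optimal in lemma 5.1(a). Then $e:=\operatorname{tr}(I-Q)T\le4644z$. Because $T$ has unit diagonal,

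$$e=\sum_{j=1}^k\Big(|S_j|-\frac{\chi_{S_j}^TT\chi_{S_j}}{|S_j|}\Big),$$

and every term is nonnegative. This is the step that uses the diagonal perturbation.

By lemma 5.1(b), any $j$ of the blocks therefore contain at most $m_1+\dots+m_j+e$ nodes. So the partition has excess at most $e$. In particular, $\sum_j(|S_j|-m_1)_+\le e$. Using $P(S)\le|S|$ and (5), we obtain

$$\sum_jP(S_j)\le m_1\sum_j\frac{P(S_j)}{|S_j|}+\sum_j(|S_j|-m_1)_+\le580z+e\le5224z .\tag{10}$$

By lemma 2.1(b), the cut of the partition is $\frac12\sum_j\partial(S_j)\le2\Delta\sum_jP(S_j)$. Lemma 5.2 moves at most $e$ nodes, and each move costs at most $\Delta$. The resulting cut is at most $15092\,\Delta z$. This proves (a).

For (b), apply corollary 2.1 to the blocks $S_j$, and add the uncovered nodes to $S_1'$. Every cut edge leaves some $S_j'$ with $j\ge2$. By (10), the cut is at most $32\cdot5224\sqrt{\Delta\gamma}\,z$. At most $16\sum_jP(S_j)$ nodes have changed their block, so the excess is at most $(4644+16\cdot5224)z$. □

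The matrix $T$ enters only the analysis. Given $f_1,\dots,f_k$ and $\gamma$, both partitions are found with polynomially many arithmetic operations, and the optimal $d$ need not be computed.

**COROLLARY 5.1**

Suppose $m_1=\dots=m_k=n/k$ and $\mu_{k+1}>0$. Then (1) holds with $C=2\cdot10^5$. Moreover, there is an equipartition $X$ such that every $T\in\mathcal K_1$ satisfies

$$\frac{\|T-XX^T\|_F^2}{\|XX^T\|_F^2}\le C\,\frac{\operatorname{tr}LT}{n\,\mu_{k+1}} .$$

*Proof*

The first claim is theorem 5.1(a) with $\beta=1$. Let $X$ be the equipartition constructed there, and put $Q_X=(k/n)XX^T$.

Write $T$ as the Gram matrix of unit vectors $t_i$. Then $\operatorname{tr}(I-Q)T$ is the sum of the squared distances of the $t_i$ from the means of their blocks. If the old means are kept, each moved node adds at most 4 to this sum. Passing to the new means can only lower it. By (9) and $z\le\operatorname{tr}LT/(2\gamma)$,

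$$\operatorname{tr}(I-Q_X)T\le\frac{2\operatorname{tr}LT}{\gamma}+(4640+4\cdot4644)z\le11610\,\frac{\operatorname{tr}LT}{\gamma}.$$

Finally, $\|T\|_F^2\le n^2/k=\|XX^T\|_F^2$, so that $\|T-XX^T\|_F^2\le2(n/k)\operatorname{tr}(I-Q_X)T$. □

Thus every relaxed solution whose value is small compared with $n\mu_{k+1}$ is close to one and the same partition. This gives a sufficient condition for the near-integrality observed in [21].

The last section of [21] suggests letting the sizes vary in intervals and optimizing the bound over them. When all blocks have the same interval, one size vector suffices.

**COROLLARY 5.2**

Suppose $\mu_{k+1}>0$. Let $1\le h\le l$ be integers with $kh\le n\le kl$, and let $\mathrm{OPT}[h,l]$ be the least cut of a partition into $k$ blocks with sizes in $[h,l]$. Define $m$ by $m_1+\dots+m_j=\min\{jl,\,n-(k-j)h\}$. Then

$$\mathrm{DH}(m)\le\mathrm{OPT}[h,l]\le C\,\frac lh\,\frac{\Delta}{\mu_{k+1}}\,\mathrm{DH}(m).$$

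*Proof*

A size vector has all its entries in $[h,l]$ if and only if it is majorized by $m$. Apply theorem 5.1(a). □

## 6. Worst-case examples

We bound $\mathrm{RW}$ from above as follows. Suppose $T$ has unit diagonal and is an average of matrices $XX^T$, with each $X$ feasible in the definition of $\mathrm{RW}(m)$. Then the terms in $d$ cancel, and $\mathrm{RW}(m)\le\frac12\operatorname{tr}LT$.

**EXAMPLE 1 (continued)**

Let $t=(s-1)/(s+1)$. Let $y$ equal $t$ on the first component, $-1$ on the second, and 0 elsewhere. Let $v$ equal $\sqrt{1-t^2}$ and $-\sqrt{1-t^2}$ on the two cliques of the first component, and 0 elsewhere. Let $\chi$ be the characteristic vector of the union of the first two components.

For $x=y\pm v$, form $X$ from the columns $(\chi+x)/2$ and $(\chi-x)/2$ and the characteristic vectors of the other components. Since $u^Tx=0$ and $x^Tx=2s$, both matrices are feasible. The average of the two matrices $XX^T$ has unit diagonal. Therefore

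$$\mathrm{RW}\le\tfrac14v^TLv=\frac{s}{s+1}\,\mu_{k+1},\qquad\text{and so}\qquad \mathrm{OPT}\ge\frac\Delta2\ge\frac{\Delta}{2\mu_{k+1}}\,\mathrm{RW}.$$

The ratio $\Delta/\mu_{k+1}$ lies between $1/(2\theta)$ and $1/\theta$, and it can be made arbitrarily large. So the factor in (1) has the right order for every $k\ge2$, even for the projected bound.

**EXAMPLE 2**

Let $G$ consist of $r\ge k\ge2$ disjoint unit-weight cliques of equal size. Then $\mathrm{RW}(m)=0$ for every $m$. To see this, choose an isometry $Y$ from $\mathbb R^k$ into the kernel of $L$ with $YM^{1/2}u=u$. Then $X=YM^{1/2}$ is feasible and has value 0. Averaging $XX^T$ over the cyclic shifts of the cliques makes the diagonal constant, and hence equal to 1.

For $r=k+1$ and equal block sizes we have $\mathrm{OPT}>0$, while $\mu_{k+2}>\Delta$. So $\mu_{k+1}$ cannot be replaced by $\mu_{k+2}$ in (1).

For $r=k$ and unequal block sizes we have $\mathrm{OPT}(m)>0$, while $\mu_{k+1}>\Delta$. So (1) is false for unequal sizes, and the minimum in theorem 5.1(a) cannot be replaced by $\mathrm{OPT}(m)$.

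**EXAMPLE 3**

The sets of theorem 4.1 cannot be required to cover $N$. Following a construction in [16], take $k\ge2$ unit-weight cliques of large size $s$. Join one further node, the hub, to all other nodes by edges of weight $1/k$. Then $\mu_k=1/k$, $\mu_{k+1}=s+1/k$ and $\Delta=s$.

Consider a partition into $k$ nonempty blocks. A block that contains the majority of no clique has $\partial(S)/|S|\ge s/2$. If there is no such block, each block contains the majority of exactly one clique. Suppose the block of the hub contains $t$ nodes of other cliques. Then its cut is at least $ts/2+s/4$, and its size is at most $2s+t$. In both cases some block has ratio at least $1/8=k\mu_k/8$.

## 7. Summary and conclusions

For nonnegative weights, equal block sizes and $\mu_{k+1}>0$, we have shown that the optimally perturbed eigenvalue bounds underestimate the minimum cut by at most a factor of order $\Delta/\mu_{k+1}$. This order is attained for every $k\ge2$. The two ingredients of the bounds have separate roles in the proof. The first $k$ eigenvectors locate a partition (theorem 3.1), and the diagonal perturbation charges for blocks of the wrong size (theorem 5.1). Independently of the sizes, a large constant ratio $\mu_{k+1}/\mu_k$ produces $k$ disjoint clusters (theorem 4.1).

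Three questions remain open:

* What is the smallest eigenvalue ratio for which a statement like theorem 4.1 holds?
* Is the linear dependence on $m_1/m_k$ in theorem 5.1 necessary?
* Does the projection of [21], which does not improve the order in (1), improve the best constant?

## References

[1] F. Alizadeh, Interior point methods in semidefinite programming with applications to combinatorial optimization, SIAM J. Optim. 5 (1995) 13–51.

[2] K. Andreev and H. Räcke, Balanced graph partitioning, Theory Comput. Syst. 39 (2006) 929–939.

[3] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani and N. Vishnoi, Unique games on expanding constraint graphs are easy, in: *Proc. 40th ACM Symp. on Theory of Computing* (2008).

[4] R.B. Boppana, Eigenvalues and graph bisection: An average-case analysis, in: *Proc. 28th IEEE Symp. on Foundations of Computer Science* (1987) pp. 280–285.

[5] M.C.H. Choi and Y. Wang, Spectral partitioning for $k$-block averaging kernels of finite Markov chains, arXiv:2608.21466 (2026).

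[6] E.B. Davies, Metastable states of symmetric Markov semigroups II, J. London Math. Soc. 26 (1982) 541–556.

[7] W.E. Donath and A.J. Hoffman, Lower bounds for the partitioning of graphs, IBM J. Res. Develop. 17 (1973) 420–425.

[8] J. Falkner, F. Rendl and H. Wolkowicz, A computational study of graph partitioning, Math. Progr. 66 (1994) 211–240.

[9] V. Guruswami and A.K. Sinop, Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives, in: *Proc. 52nd IEEE Symp. on Foundations of Computer Science* (2011).

[10] S.E. Karisch and F. Rendl, Semidefinite programming and graph equipartition, in: *Topics in Semidefinite and Interior-Point Methods*, Fields Inst. Commun. 18 (1998) pp. 77–95.

[11] A. Kitaev, Almost-idempotent quantum channels and approximate $C^*$-algebras, arXiv:2405.02434 (2024).

[12] G. Kun, On sofic approximations of property (T) groups, arXiv:1606.04471 (2016).

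[13] T.C. Kwok, L.C. Lau, Y.T. Lee, S. Oveis Gharan and L. Trevisan, Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap, in: *Proc. 45th ACM Symp. on Theory of Computing* (2013).

[14] J.R. Lee, S. Oveis Gharan and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, J. ACM 61 (2014), article 37.

[15] J.-H. Lin and J.S. Vitter, $\varepsilon$-approximations with minimum packing constraint violation, in: *Proc. 24th ACM Symp. on Theory of Computing* (1992).

[16] A. Louis, P. Raghavendra, P. Tetali and S. Vempala, Many sparse cuts via higher eigenvalues, in: *Proc. 44th ACM Symp. on Theory of Computing* (2012).

[17] P. Macgregor and H. Sun, A tighter analysis of spectral clustering, and beyond, in: *Proc. 39th Int. Conf. on Machine Learning* (2022).

[18] S. Oveis Gharan and L. Trevisan, Partitioning into expanders, in: *Proc. 25th ACM–SIAM Symp. on Discrete Algorithms* (2014).

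[19] L.E. Payne, G. Pólya and H.F. Weinberger, On the ratio of consecutive eigenvalues, J. Math. and Phys. 35 (1956) 289–298.

[20] R. Peng, H. Sun and L. Zanetti, Partitioning well-clustered graphs: Spectral clustering works!, SIAM J. Comput. 46 (2017) 710–743.

[21] F. Rendl and H. Wolkowicz, A projection technique for partitioning the nodes of a graph, Ann. Oper. Res. 58 (1995) 155–179.
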